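\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\vh}{\vec{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sgn}{\operatorname{sgn}}

\numberwithin{equation}{section}

\begin{document}

\title{Negative curvature for control systems with abnormal extremals on closed manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth control systems whose sets of velocities are compact strongly convex hypersurfaces, not required to surround the origin. The curvature of such a system is defined along all extremals, normal and abnormal. We prove that every closed surface, the sphere and the torus included, carries a Riemannian metric and a wind for which Zermelo's navigation problem has strictly negative curvature. The same holds for the manifolds $S^3\times(S^2)^k\times T^l$. This gives closed negatively curved examples which are not aspherical in every dimension $n\ge2$, and simply connected ones for $n=2$ and for every odd $n\ge3$. In contrast, a strongly convex system of constant negative curvature on a closed manifold of dimension $n\ge 2$ is the geodesic problem of a hyperbolic metric.

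\medskip
\noindent{\bf Keywords:} Control curvature, abnormal extremal, Zermelo's navigation problem, Cartan--Hadamard theorem, dominated splitting.

\medskip
\noindent{\bf MSC2020:} 49K15; 53C60; 37D30; 93B27
\end{abstract}

\section{Introduction}
Manifolds are connected throughout, and all data are $C^\infty$ unless we say otherwise.

Agrachev and Gamkrelidze \cite{AG} attached to an optimal control problem a feedback invariant, its curvature, which does for extremals what sectional curvature does for geodesics (see also \cite{AS}). The classical global theorems on its sign concern systems that can move in every direction, that is, Finsler metrics. For these, the Cartan--Hadamard theorem says that a closed negatively curved manifold is aspherical, and Akbar-Zadeh \cite{AZ} proved that the metric is Riemannian if the curvature is moreover constant. Serres \cite{S07} obtained a Gauss--Bonnet inequality and a Hopf theorem for Zermelo's navigation problem on a surface with a weak wind. A strong wind creates abnormal extremals, along which the curvature was at first undefined. Serres \cite{S09} then showed, with a microlocal normal form, that in dimension two the curvature extends smoothly across them. Later, Caponio, Javaloyes and S\'anchez \cite{CJS} studied these systems under the name of wind Finslerian structures, and Javaloyes and S\'anchez \cite{JS}, extending \cite{BRS}, classified the Zermelo problems of constant curvature for winds of any strength. For the neighbouring class of thermostats, Hopf's rigidity theorem on the torus was recently shown to fail \cite{EM}.

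We ask what the sign of the extended curvature says about the state space. We consider systems
\begin{equation}\label{syst}
\dot q=f(q,u),\qquad q\in M,\quad \dim M=n\ge2,
\end{equation}
which are \emph{strongly convex}: the set of velocities at $q$, called the indicatrix, is a compact hypersurface of $T_qM$ with definite second fundamental form, depending smoothly on $q$. Nothing is assumed on its position with respect to the origin. The main example is Zermelo's problem
\begin{equation}\label{zer}
\dot q=W(q)+\eps u,\qquad |u|_G=1,
\end{equation}
where $G$ is a Riemannian metric, $W$ is a vector field (the wind) and $\eps>0$. Abnormal extremals exist exactly when $|W|\ge\eps$ somewhere.

Section \ref{prelim} collects the formulas we need, and Section \ref{main} contains the three results. Theorem \ref{surfaces} says that on every closed surface $G$, $W$ and $\eps$ can be chosen so that (\ref{zer}) has negative curvature along all extremals. So, for surfaces, negative curvature puts no restriction on the topology. Theorem \ref{higher} gives negatively curved Zermelo problems on $S^3\times(S^2)^k\times T^l$, so that the topological conclusion of the Cartan--Hadamard theorem fails in every dimension. Theorem \ref{rigid} shows that Akbar-Zadeh's theorem survives: on a closed manifold, a strongly convex system of constant negative curvature is a hyperbolic metric without wind.

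\section{Preliminaries}\label{prelim}

\subsection{Curvature of strongly convex control systems}
The Hamiltonian $h(q,p)=\max_u\langle p,f(q,u)\rangle$ of the Pontryagin Maximum Principle is smooth for $p\ne0$ and positively homogeneous of degree one. Extremals are the trajectories of its Hamiltonian field $\vh$. They are \emph{normal} if $h\neq0$ and \emph{abnormal} if $h=0$. The Hessian $h_{pp}$ induces a scalar product $g$ on $T^*_qM/\R p$, hence on the dual space $\ker p$.

Along an extremal, consider the solutions $(\delta q,\delta p)$ of the linearized Hamiltonian system with $\langle p,\delta q\rangle=0$, modulo the solution $(0,p)$ given by the Euler field. Separate $\delta p$ from $\delta q$ with a torsion-free connection. In a $g$-orthonormal frame of $\ker p$ and its dual frame, the system reads
\[
\dot x=\sA x+y,\qquad \dot y=-\sC x-\sA^{\top}y,\qquad \sC=\sC^\top .
\]
A time-dependent rotation of the frame makes $\sA$ symmetric. The frame is then called \emph{normal}, and
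\begin{equation}\label{jacobi}
\ddot x+\kappa x=0,\qquad \kappa=\sC-\dot\sA-\sA^2 .
\end{equation}
Normal frames are the orthonormal frames in which the equation for $\delta q$ has no first-order term. They are unique up to a constant orthogonal matrix, so the symmetric operator $\kappa$ on $\ker p$ does not depend on our choices. It is the \emph{curvature}. It is smooth on the sphere bundle $S^*M=(T^*M\setminus0)/\R_+$, abnormal covectors included. We write $\kappa<0$ when it is negative definite everywhere.

If $V_1,\dots,V_{n-1}$ are the vertical fields dual to a normal frame, (\ref{jacobi}) is equivalent to
\begin{equation}\label{brackets}
H_i=[V_i,\vh],\qquad [\vh,H_i]=\sum_j\kappa_{ij}V_j,
\end{equation}
modulo the Euler field. On the levels $h=\pm1$ we take the $V_i$ tangent to the level, and (\ref{brackets}) holds exactly. For $n=2$ this is the definition used in \cite{AS,S09}. For Finsler metrics one recovers the flag curvature.

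\subsection{Curvature of Zermelo's problem}
For (\ref{zer}) we have $h=\langle p,W\rangle+\eps|p|$ and $g=\eps^{-1}|p|\,G$ on $\ker p$. Let $u$ be the unit vector dual to $p$ and $\Pi$ the orthogonal projection onto $\ker p$. Let $\phi_t$ be the flow of $W$, and put $S=\frac12L_WG$.

Use the Levi-Civita connection and normal frames for $|p|\,G$. The linearized system becomes $\dot x=\sA x+\eps y$, $\dot y=-\sC x-\sA y$, where $\sA=\Pi S\Pi-\frac12S(u,u)$ and all coefficients are smooth up to $\eps=0$. Thus $\kappa=\eps\sC-\dot\sA-\sA^2$ converges as $\eps\to0$, uniformly on compact sets, to an operator $\kappa_0$. At $\eps=0$ the Jacobi fields are $v_t=D\phi_t\,v$, along $p_t=(\phi_{-t})^*p$. Hence, for $|p|=1$ and a unit vector $v\in\ker p$,
\begin{equation}\label{k0}
-\langle\kappa_0v,v\rangle=\frac12\,\frac{d^2}{dt^2}\Big|_{t=0}\big(|p_t|\,|v_t|^2\big)-|\sA v|^2 .
\end{equation}
In particular, $\kappa_0$ at a point is a continuous function of $G$, $L_WG$ and $L_W^2G$ at that point.

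In the rest of this section $n=2$, and $K$ is the Gaussian curvature of $G$.

\begin{lemma}\label{formula}
We have $\kappa=\kappa_0+\eps\kappa_1+\eps^2K$, where
\begin{gather*}
\kappa_0=-\ddot\rho(0)/\rho(0),\qquad \rho(t)=|v_t|\,|p_t|^{1/2},\\
\kappa_1=2(\nabla_vS)(u,v)-2(\nabla_uS)(v,v)+\tfrac12(\nabla_uS)(u,u).
\end{gather*}
\end{lemma}

\begin{proof}
Identify $S^*M$ with the unit tangent bundle. Let $\bu$, $\bv$ be the horizontal lifts of $u$, $v$, and let $\br$ generate the rotation of $u$ towards $v$. Then $[\br,\bu]=\bv$, $[\br,\bv]=-\bu$ and $[\bu,\bv]=K\br$. With $w=\langle W,u\rangle$, the field $\vh$ projects to
\[
X=(w+\eps)\bu+(\br w)\bv-(\bv w)\br,
\]
and $\frac{d}{dt}\log|p|=-S(u,u)$. The commutation relations give
\[
[X,\br]=-\eps\bv+\big(S(v,v)-S(u,u)\big)\br,\qquad
[X,\bv]=-S(v,v)\bv+(\eps K+N)\br,
\]
where $N=Kw+\bv^2w=2(\nabla_vS)(u,v)-(\nabla_uS)(v,v)$. Up to a constant, the vertical field of (\ref{brackets}) is $V=|p|^{-1/2}\br$. Put $\varrho=S(v,v)-\frac12S(u,u)$. Then $[X,V]=|p|^{-1/2}(\varrho\br-\eps\bv)$, and a second bracket gives
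\[
\kappa=\eps^2K+\eps N-X\varrho-\varrho^2 .
\]
It remains to note that $X=X|_{\eps=0}+\eps\bu$, and that $\varrho=\dot\rho/\rho$ along $X|_{\eps=0}$.
\end{proof}

Let $(e_1,e_2)$ be an orthonormal frame with $[e_1,e_2]=k_2e_1-k_1e_2$. Write $S_{ij}=S(e_i,e_j)$ and $S_{i|jk}=(\nabla_{e_i}S)(e_j,e_k)$. Then $K=-e_1k_1-e_2k_2-k_1^2-k_2^2$ and
\begin{equation}\label{table}
\begin{aligned}
S_{1|11}&=e_1S_{11}+2k_2S_{12}, & S_{2|11}&=e_2S_{11}-2k_1S_{12},\\
S_{1|22}&=e_1S_{22}-2k_2S_{12}, & S_{2|22}&=e_2S_{22}+2k_1S_{12},\\
S_{1|12}&=e_1S_{12}+k_2(S_{22}-S_{11}), & S_{2|12}&=e_2S_{12}-k_1(S_{22}-S_{11}).
\end{aligned}
\end{equation}
We always write $u=\sin\alpha\,e_1+\cos\alpha\,e_2$ and $v=\cos\alpha\,e_1-\sin\alpha\,e_2$. The function $\kappa_1$ is odd in $u$, and
\begin{equation}\label{k1}
\kappa_1=2S_{1|12}-2S_{2|11}+\tfrac12S_{2|22}+\big(3S_{2|12}-\tfrac32S_{1|22}\big)\alpha+O(\alpha^2).
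\end{equation}

Suppose now that $W$ preserves an area density $\Omega$. We describe $G$ by the positive quadratic form $Q$ such that
\begin{equation}\label{GQ}
G=({\det}_\Omega Q)\,Q .
\end{equation}
Since $p_t$ is a constant multiple of $\Omega(v_t,\cdot)$, the function $\rho$ is a constant multiple of $Q(v_t)^{3/4}$. Let $Q=\sum Q_i$, with $Q_i\ge0$ and $L_WQ_i=\la_iQ_i$ for some functions $\la_i$. Put $\mu_i=Q_i(v)/Q(v)$ and $\dot\la_i=W\la_i$. Then
\begin{equation}\label{convex}
-\kappa_0=\tfrac34\sum\mu_i(\dot\la_i+\la_i^2)-\tfrac3{16}\Big(\sum\mu_i\la_i\Big)^2
\ge\tfrac34\sum\mu_i\big(\dot\la_i+\tfrac34\la_i^2\big).
\end{equation}

\section{Negatively curved systems on closed manifolds}\label{main}

\subsection{Two-dimensional case}\label{two}
We start with the projective plane. If $\rho$ could be made strictly convex along all orbits of the wind, it would suffice to take $\eps$ small. For our wind this is impossible, because $\rho$ tends to zero at both ends of certain orbits. We shall keep $\rho$ almost constant on these orbits for a long time, and use the Gaussian curvature there.

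\paragraph{The wind.}
Let $\beta>0$ be the inverse of a large integer, to be fixed in Lemma \ref{strip}. Let $P$ be $\RP^2$ minus the points $[1:0:0]$ and $[0:0:1]$. We give $P$ the smooth structure defined by three charts with domain $\R^2$,
\[
(\xi,\eta)\mapsto[\xi:1:\eta],\qquad
(t,Y)\mapsto\big[e^{\beta t/2}:\sgn(Y)|Y|^{\beta/2}:\pm e^{-\beta t/2}\big].
\]
We call the last two the \emph{cells}. On overlaps, $\xi^2=e^{\beta t}|Y|^{-\beta}$ and $\eta^2=e^{-\beta t}|Y|^{-\beta}$. The wind is
\[
W=\partial_t=\tfrac\beta2(\xi\partial_\xi-\eta\partial_\eta).
\]

On the part $x_1\ne0$ of $P$, the functions $\pm e^{-\beta t}=\eta/\xi$ and $y=Ye^{-t}=\sgn(\xi)|\xi|^{-2/\beta}$ form a chart onto $\R^2\setminus0$. Write them as $e^{-\beta\tau}\cos\vartheta$ and $e^{-\tau}\sin\vartheta$, with $(\tau,\vartheta)\in\R\times S^1$. Then $W=\partial_\tau$, and in each cell $Y$ and $t-\tau$ are functions of $\vartheta$. Put $x=e^{-3\tau}\cos\vartheta$. The pair $(x,y)$ is another chart onto $\R^2\setminus0$, and we use it to extend the smooth structure to $[1:0:0]$. In this chart
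\begin{equation}\label{node}
W=-3x\,\partial_x-y\,\partial_y .
\end{equation}
The involution exchanging $x_1$ and $x_3$ reverses $W$, and provides a chart at $[0:0:1]$. Thus $W$ is a smooth field on $\RP^2$ with one source, one saddle and one sink.

Fix $\tau_0\ge1$ so large that the \emph{end} $\{\tau\ge\tau_0\}$ is disjoint from its image by the involution, which is the other end. Reversing $W$ only replaces $\kappa(u)$ by $\kappa(-u)$, so it will be enough to treat the first end.

\paragraph{The metric on $P$.}
Let $\chi(Y)$ be an even cut-off function with values in $[0,1]$, equal to $1$ for $|Y|\le1$ and to $0$ for $|Y|\ge2$. We extend it by zero to $\{\xi\eta=0\}$. Define on $P$
\begin{align*}
\Omega&=\chi\,|dt\wedge dY|+(1-\chi)\,|d\xi\wedge d\eta|,\\
Q_+&=\tfrac12\chi\,e^{\beta t}(dY-Ydt)^2+(1-\chi)\,d\xi^2,\\
Q_-&=\tfrac12\chi\,e^{-\beta t}(dY+Ydt)^2+(1-\chi)\,d\eta^2,\\
Q_0&=\chi\,dt^2+(1-\chi)(\xi\,d\eta-\eta\,d\xi)^2 .
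\end{align*}
Then $\Omega$ and $Q_0$ are invariant by $W$, and $L_WQ_\pm=\pm\beta Q_\pm$. The forms $Q_\pm$ have rank one, and their sum is positive definite off the lines $Y=0$. On $\{x_1\neq0\}$ the kernel of $Q_+$ is $\ker dy$, and $Q_0$ is positive on it.

Choose a function $\psi$ on $P$, invariant by the involution, such that in the first end $\psi-\tau$ depends only on $\vartheta$, and $\psi=t$ where $|Y|\le1$. For $\gamma\ge0$ we define $G$ by (\ref{GQ}) with
\begin{equation}\label{Q}
Q=Q_++Q_-+e^{-\gamma\psi}Q_0 .
\end{equation}
We denote by $\mu_+,\mu_-,\mu_0$ the corresponding weights in (\ref{convex}), and put $\mu=\mu_++\mu_-$.

\begin{lemma}\label{strip}
If $\beta$ is small enough, there are $\gamma_0\in(0,\beta/4]$ and $\eps_0>0$ with the following property. For $|\gamma|\le\gamma_0$ and $0<\eps\le\eps_0$, the data $W=\partial_t$, $\Omega=|dt\wedge dY|$ and
\[
Q=\tfrac12e^{\beta t}(dY-Ydt)^2+\tfrac12e^{-\beta t}(dY+Ydt)^2+e^{-\gamma t}dt^2
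\]
have $\kappa<0$ on the whole strip $|Y|\le1$.
\end{lemma}

\begin{proof}
Put $m=\tanh\beta t$ and $l=1/\cosh\beta t$, so that $m^2+l^2=1$. Put also $z=Yl^{1/2}e^{\gamma t/2}$ and $\theta=dY-mYdt$. Then $Q=e^{-\gamma t}(1+z^2)dt^2+l^{-1}\theta^2$, and
\[
G=a^2dt^2+b^2\theta^2,\qquad a=l^{-1/2}e^{-\gamma t}(1+z^2),\qquad b=l^{-1}e^{-\gamma t/2}(1+z^2)^{1/2}.
\]
For $|Y|\le1$ and $|\gamma|\le\beta/4$ we have $z^2\le2$ and $a^2\ge\frac12$.

Take $e_i=a^{-1}D_i$, where $D_1=\partial_t+mY\partial_Y$ and $D_2=(a/b)\partial_Y$. Then
\begin{gather*}
D_1m=\beta l^2,\qquad D_1l=-\beta ml,\qquad D_1z=\big(m-\tfrac12\beta m+\tfrac12\gamma\big)z,\\
D_2m=D_2l=0,\qquad D_2z=l\sqrt{1+z^2},\\
ak_1=m+D_1\log b,\qquad ak_2=D_2\log a,\\
S_{11}=\partial_t\log a,\qquad S_{22}=\partial_t\log b,\qquad S_{12}=-\tfrac12\beta lz(1+z^2)^{-1/2}.
\end{gather*}
It follows that $a\kappa_1$ and $a^2K$ are smooth functions of $(\beta,\gamma,m,l,z,\alpha)$, and these variables range in a compact set. The symmetry $Y\mapsto-Y$ shows that $\kappa_1=0$ at $z=\alpha=0$. Set
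\[
\Delta=\Big(a^2K+\frac1{3\beta^2}\big|\operatorname{grad}_{(z,\alpha)}(a\kappa_1)\big|^2\Big)\Big|_{z=\alpha=0}.
\]

We compute $\Delta$ for $\gamma=0$. In this case
\[
S_{11}=\beta m\Big(\frac12-\frac{z^2}{1+z^2}\Big),\qquad S_{22}=\beta m\Big(1-\frac{z^2}{2(1+z^2)}\Big),
\]
so $T_{ijk}=a\beta^{-1}S_{i|jk}$ is smooth up to $\beta=0$. At $\beta=0$, and modulo $z^2$, we have $ak_1=m$ and $ak_2=2lz$. Formulas (\ref{table}) then give
\[
T_{112}=\tfrac12mlz,\quad T_{211}=-mlz,\quad T_{222}=-2mlz,\quad T_{122}=0,\quad T_{212}=-\tfrac12 .
\]
By (\ref{k1}), the linear part of $a\kappa_1/\beta$ at $z=\alpha=0$ is $2mlz-\frac32\alpha$, up to an error $O(\beta)$ in the coefficients. Moreover $a^2K=-m^2-2l^2+O(\beta)$ at $z=0$. Therefore
\[
\Delta=-1-l^2+\tfrac43m^2l^2+\tfrac34+O(\beta)
=-\tfrac14+\tfrac13l^2-\tfrac43l^4+O(\beta)\le-\tfrac{11}{48}+O(\beta).
\]
Fix $\beta$, and then $\gamma_0$, so that $\Delta\le-\frac15$ for all $|\gamma|\le\gamma_0$.

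We have $\mu_0=\cos^2\alpha/(1+z^2)$, hence $\mu=(z^2+\sin^2\alpha)/(1+z^2)$. The equality in (\ref{convex}), together with $(\sum\mu_i\la_i)^2\le2\beta^2\mu^2+2\gamma^2\mu_0^2$, gives
\[
-\kappa_0\ge\tfrac34\beta^2\mu\,(1-\mu/2).
\]
If $\mu=0$, then $\kappa\le\eps^2K<0$. If $\mu>0$, completing the square gives
\[
\kappa\le\frac{\eps^2}{a^2}\Big(a^2K+\frac{(a\kappa_1)^2}{3\beta^2\mu(1-\mu/2)}\Big).
\]
As $\mu\to0$ the last bracket is at most $\Delta+o(1)$, uniformly. So there is $\delta>0$ such that $\kappa<0$ for $\mu\le\delta$, whatever $\eps$ is. For $\mu\ge\delta$ we have $\kappa\le-\frac38\beta^2\delta+C(\eps+\eps^2)$, which is negative for small $\eps$.
\end{proof}

\paragraph{Estimates in the ends.}
The forms $\theta_1=e^{3\tau}dx$ and $\theta_2=e^\tau dy$ are a coframe of $\R\times S^1$ invariant by $W$. Let $(E_1,E_2)$ be the dual frame. In the end we use the density $|\theta_1\wedge\theta_2|$ instead of $\Omega$. For the same metric $G$, this multiplies $Q$ by a positive function of $\vartheta$ and does not change the weights $\mu_i$. Any $Q$ can be written
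\begin{equation}\label{diag}
Q=f_1(\theta_1+s\theta_2)^2+f_2\theta_2^2 .
\end{equation}
Then $G=a^2(\theta_1+s\theta_2)^2+b^2\theta_2^2$, with $a=f_1f_2^{1/2}$ and $b=f_1^{1/2}f_2$. We put $\zeta=a/b=(f_1/f_2)^{1/2}$, and take $e_1=a^{-1}E_1$, $e_2=a^{-1}\zeta(E_2-sE_1)$.

\begin{lemma}\label{end}
Suppose that $\zeta$, $s$, and the first and second derivatives in $(\tau,\vartheta)$ of $s$, $\log f_1$, $\log f_2$ are bounded. Put $\la_i=\partial_\tau\log f_i$. Then, with a constant $C$ depending only on the bounds,
\begin{gather*}
|K|\le Ca^{-2},\qquad |\kappa_1|\le Ca^{-1}(|\sin\alpha|+\zeta),\\
-\kappa_0\ge\tfrac34\min_i\big(\dot\la_i+\tfrac34\la_i^2\big)-C\zeta .
\end{gather*}
\end{lemma}

\begin{proof}
The functions $S_{11}=\partial_\tau\log a$, $S_{22}=\partial_\tau\log b$ and $ak_1$ are $O(1)$, while $S_{12}=\frac12\zeta\dot s$ and $ak_2$ are $O(\zeta)$. The same holds for their first derivatives. Hence $K=O(a^{-2})$. By (\ref{table}), all the $S_{i|jk}$ are $O(1/a)$, and $S_{1|12}$, $S_{2|11}$, $S_{2|22}$ are $O(\zeta/a)$. With (\ref{k1}) this bounds $\kappa_1$. Finally, the terms containing $\dot s$ or $\ddot s$ in the first two derivatives of $Q(v_t)$ are $O(\zeta)\,Q(v)$. The other terms are those of (\ref{convex}).
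\end{proof}

Let us apply this to (\ref{Q}), with $0\le\gamma\le\gamma_0$. The positive constants $c$, $C$ below depend neither on $\gamma$ nor on $\tau\ge\tau_0$. In the end,
\[
Q=e^{\beta\tau}c_2(\vartheta)\,\theta_2^2+e^{-\gamma\tau}\hat Q_0+e^{-\beta\tau}\hat Q_-,
\]
where $\hat Q_0$ and $\hat Q_-$ are nonnegative and invariant by $W$, with $c_2\ge c$ and $c_1:=\hat Q_0(E_1)\ge c$. So $Q$ has the form (\ref{diag}) with
\begin{equation}\label{asympt}
f_1=e^{-\gamma\tau}\big(c_1(\vartheta)+o(1)\big),\quad
f_2=e^{\beta\tau}\big(c_2(\vartheta)+o(1)\big),\quad
s=s_\infty(\vartheta)+o(1)
\end{equation}
as $\tau\to\infty$, uniformly and with all derivatives. Lemma \ref{end} applies. Here $a$ is comparable to $e^{(\beta/2-\gamma)\tau}$ and $\zeta\le C/a$. Hence
\begin{equation}\label{errors}
|\kappa_1|+|K|\le C(\sin^2\alpha+a^{-2}).
\end{equation}

We have $\mu_+\ge c\sin^2\alpha$. Outside the strips $|Y|<1$, the form $c_2\theta_2^2+\hat Q_-$ is uniformly positive definite, so that also $\mu\ge c\,e^{-\beta\tau}\cos^2\alpha$. By (\ref{convex}),
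\[
-\kappa_0\ge\tfrac9{16}(\beta^2\mu+\gamma^2\mu_0)\ge c\,(\sin^2\alpha+e^{-\beta\tau}+\gamma^2).
\]
If $\gamma\tau\le1$, then $a^{-2}\le Ce^{-\beta\tau}$. If $\gamma\tau\ge1$, then $a^{-2}\le Ce^{-\beta\tau/2}\le C\tau^{-2}\le C\gamma^2$. In both cases $-\kappa_0\ge c\,(\sin^2\alpha+a^{-2})$. Comparing with (\ref{errors}), and using Lemma \ref{strip} inside the strips, we get $\kappa<0$ in the ends for all small $\eps$, \emph{uniformly in $\gamma\in[0,\gamma_0]$}.

The complement of the ends has compact closure $P_0$ in $P$. For $\gamma=0$ and small $\eps$ we have $\kappa<0$ on $P_0$. Indeed, Lemma \ref{strip} applies in the strips, and outside them $-\kappa_0\ge\frac9{16}\beta^2\mu\ge c$. Fix $\eps$ so small that all these conclusions hold and that $|W|>\eps$ at an interior point of $P_0$. By compactness, both properties on $P_0$ persist for small $\gamma>0$. Fix such a $\gamma$. We now have $\kappa<0$ on all of $P$.

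\paragraph{Closing the ends.}
Choose functions $\ell_1$, $\ell_2$, $s_*$ of $(\tau,\vartheta)$, and a number $L>1$, such that
\[
(\ell_1,\ell_2,s_*)=
\begin{cases}
(-\gamma\tau+\log c_1,\ \beta\tau+\log c_2,\ s_\infty)&\text{for }\tau\le1,\\
(-\tfrac{10}3\tau+\mathrm{const},\ \tfrac23\tau+\mathrm{const},\ 0)&\text{for }\tau\ge L,
\end{cases}
\]
and such that $\ddot\ell_i+\frac34\dot\ell_i^2>0$ everywhere. This is possible because $\gamma>0$. One first removes the terms $\log c_i$ with a slowly varying cut-off, and then changes the slopes slowly, without letting them vanish.

For large $T$, define new data on $\tau\ge T+1$ by
\begin{gather*}
\log f_1=\ell_1(\tau-T,\vartheta)-\gamma T,\qquad
\log f_2=\ell_2(\tau-T,\vartheta)+\beta T,\\
s=s_*(\tau-T,\vartheta).
\end{gather*}
Join them to the old data by a fixed cut-off on $T\le\tau\le T+1$. By (\ref{asympt}), the error made on this interval tends to zero with all derivatives as $T\to\infty$. On $T\le\tau\le T+L$ we have $a\to\infty$ and $\zeta\to0$ uniformly. So Lemma \ref{end} gives $\kappa<0$ there when $T$ is large.

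For $\tau\ge T+L$, the functions $a$ and $b$ are constant multiples of $e^{-3\tau}$ and $e^{-\tau}$. This means that $G=A^2dx^2+B^2dy^2$ with constants $A$ and $B$, so $G$ extends smoothly to the sink. Since the wind (\ref{node}) is linear, $K=0$ and $\nabla S=0$ there, and (\ref{convex}) gives $\kappa=\kappa_0\le-\frac9{16}\cdot\frac49=-\frac14$. We treat the source in the same way, and obtain $\kappa<0$ on $\RP^2$.

\paragraph{The other surfaces.}
Let $d\ge2$. The group $\pi_1(P)$ is free on an orientation-reversing loop and a loop around the sink. Send them to $0$ and $1$ in $\mathbb Z/d$. The corresponding cover of $\RP^2$, totally branched over the sink and the source, is nonorientable and has Euler characteristic $2-d$. We smooth its two cone points as in \cite{GT}, taking care of the wind.

Near a cone point the metric is $dr^2+r^2d\varphi^2$, with $\varphi\in\R/2\pi d\mathbb Z$, and $W$ is invariant by dilations. On the infinite cone, replace the metric by $dr^2+R(r)^2d\varphi^2$, $r\ge-\frac12$. Here $R=d^{-1}\sinh(r+\frac12)$ near $r=-\frac12$, $R=r$ for $r\ge1$, and $R''$ is positive on $(-\frac12,1)$ and nonincreasing near $1$. This is a smooth metric on a plane. Multiply $W$ by a cut-off equal to $0$ for $r\le\frac14$ and to $1$ for $r\ge\frac12$.

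For $r_1<1$ close to $1$, we have on $[r_1,1]$
\[
\kappa_0\le-\tfrac18,\qquad K\le-R'',\qquad
|\kappa_1|\le C\big(|R-r|+|R'-1|+R''\big)\le3CR''.
\]
On $r\le r_1$ we have $K\le-c$. So this model has $\kappa<0$ as soon as its speed $\eps'$ is large enough. Outside $r\le1$, the dilation of ratio $\eps/\eps'$ identifies it with our problem of speed $\eps$. It can therefore be glued in, within an arbitrarily small neighbourhood of the cone point.

We have reached all closed nonorientable surfaces. Their orientation covers are all the closed orientable surfaces. The construction is complete, and we record the result.

\begin{theorem}\label{surfaces}
On every closed surface there are a Riemannian metric $G$, a vector field $W$ and a speed $\eps>0$ such that Zermelo's problem (\ref{zer}) has abnormal extremals and has strictly negative curvature along all its extremals.
\end{theorem}

\subsection{Higher-dimensional case}
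With one more dimension the bad orbits can be avoided altogether, so that $\kappa_0$ itself is negative.

Let $\Phi_t$ be a linear flow on a vector bundle over a compact metric space. We call it \emph{separated} if the bundle is a direct sum of continuous invariant line bundles $E_1,\dots,E_n$ such that, for some $T>0$, the functions $\la_i=T^{-1}\log\|\Phi_T|_{E_i}\|$ satisfy
\begin{equation}\label{sep}
2\la_i<\la_j\quad\text{and}\quad\la_i<2\la_j\qquad\text{for all }i<j .
\end{equation}
These inequalities define an open convex cone, and they imply $\la_i<\la_j$. The property does not depend on the norm. We call a vector field separated if the differential of its flow is separated. We use three known facts.
\begin{enumerate}
\item[(a)] A separated splitting is dominated. Dominated splittings are unique for given ranks, are nested, and persist continuously under uniformly small perturbations of the base flow and of the linear flow \cite[Appendix B]{BDV}. So being separated is an open property.
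\item[(b)] For a continuous invariant splitting into lines, it is enough to check (\ref{sep}) for the Lyapunov exponents of all ergodic measures. Indeed, a continuous function with negative integral for every invariant probability measure has negative time averages for large $T$.
\item[(c)] (Sacker and Sell \cite{SS}.) Suppose that a linear flow has no nonzero orbit bounded for all $t\in\R$, and that its stable spaces have the same dimension $j$ over all minimal sets. Then it is uniformly hyperbolic, with stable bundle of rank $j$.
\end{enumerate}

\begin{lemma}\label{sepneg}
If $W$ is a separated vector field on a closed manifold, there is a metric $G$ such that (\ref{zer}) has $\kappa<0$ for all small $\eps$.
\end{lemma}

\begin{proof}
Average the logarithm of the norm of $E_i$ along the flow over $[0,T]$, and then again over $[0,T']$. For the new norm, $E_i$ is expanded by $\exp\int_0^t\la_i$, where the continuous functions $\la_i$ take their values in a compact subset of the cone (\ref{sep}) independent of $T'$, and $\dot\la_i=O(1/T')$. Declare the $E_i$ orthogonal. This defines a continuous metric $G$, with $L_WG$ and $L_W^2G$ continuous and $S=\operatorname{diag}(\la_i)$. Formula (\ref{k0}) becomes
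\[
-\langle\kappa_0v,v\rangle=|\sA v|^2+2S(u,v)^2+|\Pi Su|^2+O(1/T').
\]
The first three terms vanish together only if $u$ and $v$ are eigenvectors of $S$ with $2S(v,v)=S(u,u)$. This is excluded by (\ref{sep}). So $\kappa_0<0$ for large $T'$.

Approximate $G$ uniformly by a smooth metric, and convolve the result along the flow with a fixed narrow kernel. This gives smooth metrics which approximate $G$ together with its first two Lie derivatives, and for them $\kappa_0<0$ still holds. Finally, $\kappa\to\kappa_0$ uniformly as $\eps\to0$.
\end{proof}

We build separated fields as skew products over a base $B$, which is either $S^1$ or $S^2$. The base carries a field $W_B$ and functions $\omega_1,\omega_2,\dots$

On $S^1$ we take $W_B=\sin\theta\,\partial_\theta$ and $\omega_i=\cos\theta$ for all $i$.

On $S^2$ we take for $W_B$ the lift of the wind of Section \ref{two} on $\RP^2$. Its sinks, saddles and sources have eigenvalues $(-3,-1)$, $(-\frac\beta2,\frac\beta2)$ and $(1,3)$. Its separatrices join saddles to nodes and are tangent to the weak directions of the nodes. Their complement, nodes and saddles removed, consists of four cells with coordinates $(t,Y)$, where we give $Y$ the sign of $x_2$. In a cell, the vectors contracted at rate $3$ in the future are the multiples of $\partial_t+Y\partial_Y$. Those contracted at rate $3$ in the past are the multiples of $\partial_t-Y\partial_Y$.

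Let $\varsigma$ be an odd nondecreasing function with $\varsigma(r)=r$ near $0$, constant for $r\ge1$. Let $\langle t\rangle$ be a smooth convex function equal to $|t|$ for $|t|\ge1$. Put $A_\pm=e^{\pm\beta t}(1+Y^2)^{-\beta/2}$ and
\[
\omega_i=\varsigma\Big(\frac{2(A_+-A_-)}{1+A_++A_-}\Big)\quad(i\text{ odd}),\qquad
\omega_i=\varsigma\big(Ye^{-\langle t\rangle}\big)\quad(i\text{ even}).
\]
These functions extend smoothly to $S^2$. For odd $i$, the function is constant near the nodes, and $A_+$, $A_-$ equal $\xi^2$, $\eta^2$ multiplied by $(1+(\xi\eta)^{2/\beta})^{-\beta/2}$. For even $i$, it is constant near the saddles and equals $\pm\varsigma(y)$ near the sinks and the separatrices ending there; the sources are symmetric. Direct differentiation shows the following, where ``has a sign'' allows zeros but excludes vanishing on the whole orbit.
\begin{enumerate}
\item[(i)] Along each separatrix, and each nonconstant orbit in $S^1$, $d\omega_i(W_B)$ has a sign.
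\item[(ii)] Along each orbit in a cell, for odd $i$, both $d\omega_i(\partial_t\pm Y\partial_Y)$ have positive sign.
\item[(iii)] Along each orbit in a cell with $Y\ne0$, for even $i$, $d\omega_i(\partial_t\pm Y\partial_Y)$ has the sign of $\pm Y$.
\item[(iv)] On $Y=0$, $d\omega_i$ is a multiple of $dt$ for odd $i$, and a positive multiple of $dY$ for even $i$.
\end{enumerate}

Let $F$ be a compact metric space with a flow, and let $\la_1,\dots,\la_k$ be continuous functions on $F$ satisfying (\ref{sep}). On $B\times F$ take the product of the flow of $W_B$ and of the flow of $F$ slowed down by a factor $\delta$. Over it, consider the linear flow on $TB\oplus\R^k$ given by
\begin{equation}\label{model}
v_t=D\phi_t\,v,\qquad \dot w_i=\delta\la_iw_i+d\omega_i(v_t),\quad i=1,\dots,k,
\end{equation}
where $\phi_t$ is the flow of $W_B$.

\begin{lemma}\label{skew}
Suppose that $B=S^1$, or that $B=S^2$ and $k$ is odd. Then (\ref{model}) is separated for small $\delta>0$.
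\end{lemma}

\begin{proof}
Let $c$ be an equilibrium of $W_B$. Over $\{c\}\times F$ the system is triangular, and for small $\delta$ it splits into invariant lines. In increasing order, their rates are the negative eigenvalues at $c$, then $\delta\la_1,\dots,\delta\la_k$, then the positive eigenvalues. These rates satisfy (\ref{sep}). All ergodic measures and all minimal sets lie over equilibria. By (a) and (b), it suffices to find a dominated splitting whose lower bundle has rank $j$, for each $1\le j<k+\dim B$.

Choose a continuous function $\varphi$ on $B\times F$ which, over a neighbourhood of each $c$, is the mean of the $j$-th and $(j+1)$-th rates. Multiply the linear flow by $\exp(-\int_0^t\varphi)$. The result is hyperbolic with stable rank $j$ over each $\{c\}\times F$. By (c), we only have to show that it has no nonzero bounded solution $(v,w)$ over an orbit going from an equilibrium $c^-$ to another one $c^+$. Let $s^-<s^+$ be their stable dimensions.

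Near $c^+$, the function $\varphi$ is smaller than the positive eigenvalue, if there is one. So $v$ is tangent to the stable manifold of $c^+$. Likewise $v$ is tangent to the unstable manifold of $c^-$. Hence $v_t$ decays exponentially in both directions, and for small $\delta$ the limits
\[
w_i^\pm=\lim_{t\to\pm\infty}e^{-\delta\int_0^t\la_i}w_i(t)
\]
exist. They satisfy
\[
w_i^+-w_i^-=\Theta_i(v):=\int_\R e^{-\delta\int_0^t\la_i}\,d\omega_i(v_t)\,dt .
\]
Boundedness forces $w_i^+=0$ for $i>j-s^+$, and $w_i^-=0$ for $i\le j-s^-$. Every $i$ satisfies one of these inequalities, so $v=0$ would imply $w=0$. Moreover,
\begin{equation}\label{Theta}
\Theta_i(v)=0\qquad\text{if } j-s^+<i\le j-s^-\text{ and }1\le i\le k .
\end{equation}
Two further conditions hold on $S^2$. If $j=1$ and $c^+$ is a sink, then $\varphi=-2$ near $c^+$, so $v$ is contracted at rate $3$ in the future. If $j=k+1$ and $c^-$ is a source, then $v$ is contracted at rate $3$ in the past.

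Suppose that $s^+-s^-=1$. Then $v$ is a multiple of $W_B$. If $1\le j-s^-\le k$, then (\ref{Theta}) and (i) give $v=0$. Otherwise one of the two further conditions holds, and $v=0$ because separatrices are tangent to weak directions.

Suppose that $s^+-s^-=2$, so that the orbit lies in a cell. For $j=1$, the vector $v$ is a multiple of $\partial_t+Y\partial_Y$ and $\Theta_1(v)=0$. For $j=k+1$, it is a multiple of $\partial_t-Y\partial_Y$ and $\Theta_k(v)=0$. Since $1$ and $k$ are odd, (ii) gives $v=0$ in both cases. For the other values of $j$ we have $\Theta_{j-1}(v)=\Theta_j(v)=0$. One index is odd and the other is even, so by (ii), (iii) and (iv) these two linear forms are independent. Again $v=0$.
\end{proof}

We first apply the lemma to the Hopf fibration $S^3\to S^2$. Let $Z$ generate the circle action, let $\theta$ be a connection form with curvature $\mathcal F$, and let $\widetilde W_B$ be the horizontal lift of $W_B$. Put
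\[
W=\widetilde W_B+\Lambda\,\omega_1Z .
\]
Describe a tangent vector to $S^3$ by its projection $v$ and by the value $w$ of $\theta/\Lambda$. Since $L_W\theta=\mathcal F(W_B,\cdot)+\Lambda\,d\omega_1$, the differential of the flow is the pull-back of the linear flow
\[
v_t=D\phi_t\,v,\qquad \dot w=d\omega_1(v_t)+\Lambda^{-1}\mathcal F(W_B,v_t)
\]
over $S^2$. As $\Lambda\to\infty$, this converges to (\ref{model}) with $F$ a point, $k=1$ and $\la_1=0$. By (a), $W$ is separated for large $\Lambda$.

Next, let $F$ be a closed $k$-manifold with a separated field $W_F$ whose line bundles are orientable. Choose the norms as in Lemma \ref{sepneg}, unit sections $Z_i$ of the $E_i$, and smooth fields $Z_i'$ uniformly close to the $Z_i$. On $B\times F$ put
\[
W=W_B+\delta W_F+\delta'\sum_i\omega_iZ_i' .
\]
Divide the $TF$-component of tangent vectors by $\delta'$. As $\delta'\to0$, the differential of the flow then converges to (\ref{model}), written in the frame $(Z_i)$, except that the forcing term $\sum d\omega_i(v)Z_i$ is replaced by $\sum d\omega_i(v)Z_i'$. We choose first $\delta$, then the $Z'_i$, and then $\delta'$. By (a) and Lemma \ref{skew}, $S^1\times F$ carries a separated field, and so does $S^2\times F$ if $k$ is odd.

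Starting from $S^3$, we add factors $S^2$ one at a time. The dimension stays odd, and the line bundles are orientable because the manifolds are simply connected. We then add circles. At each of these steps we orient the line bundles by passing to a finite cover, which is diffeomorphic to the manifold itself. Lemma \ref{sepneg} now yields the second result.

\begin{theorem}\label{higher}
For all $k,l\ge0$, the manifold $S^3\times(S^2)^k\times T^l$ carries a Zermelo problem (\ref{zer}) whose curvature is negative definite along all extremals.
\end{theorem}

\subsection{Constant curvature case}
Let (\ref{syst}) be strongly convex on a closed manifold, with $\kappa=-\mathrm{Id}$. Akbar-Zadeh's argument uses that the Cartan tensor is bounded, and this fails near abnormal covectors. We use instead the affine invariants of the indicatrix, which do not see the position of the origin. For Finsler metrics with $n\ge3$, such an invariant was used by Mo and Shen \cite{MS}.

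We work on a level $h=\nu$, with $\nu=\pm1$. The flow of $\vh$ is complete. Let $D$ be a small disc in this level, transverse to $\vh$, and pull everything back by the flow to $\R\times D$. There $\vh=\partial_t$, and we have fields $V_i$, $H_i$ satisfying (\ref{brackets}).

On each fibre, $f=h_p$ parametrizes a part of the indicatrix, and $H_j$ projects to $V_jf$. We have $\langle p,f\rangle=\nu$, $\langle p,V_jf\rangle=\langle V_ip,f\rangle=0$ and $\langle V_ip,V_jf\rangle=\delta_{ij}$. Hence
\begin{equation}\label{gauss}
V_iV_jf=\sum_k\Gamma_{ij}^kV_kf-\nu\delta_{ij}f,\qquad \Gamma_{ij}^k=\sigma\big(V_k,[V_i,H_j]\big),
\end{equation}
where $\sigma=dp\wedge dq$.

Call a finite sum $\sum_rc_re^{rt}$, with coefficients $c_r\in C^\infty(D)$, \emph{odd} or \emph{even} if all the exponents $r$ are odd or even integers. By (\ref{brackets}), the fields $e^{\pm t}(V_i\pm H_i)$ do not depend on $t$, and neither does $\sigma$. So the $\Gamma_{ij}^k$ are odd, and each $V_i$ exchanges odd and even sums. An odd sum bounded in $t$ is zero, and an even sum bounded in $t$ does not depend on $t$.

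Fix an auxiliary norm on $T^*M$. Since $M$ is compact, $|p|\ge c>0$ on the level. By homogeneity, $g=|p|\,\hat g$ for a smooth metric $\hat g$ on the fibres of $S^*M$. So the projections of the $V_i$ to $S^*M$ are bounded, and so are those of their $g$-dual forms after multiplication by $|p|^{-1}$.

Suppose that $n\ge3$. By (\ref{gauss}), the cubic form of the indicatrix for the transversal field $f$ has components $-\Gamma_{ij}^k-\Gamma_{ik}^j$, up to sign. Its trace-free part, with one index raised, is the Fubini--Pick tensor. This tensor is independent of the transversal field, so it is smooth on the whole of $S^*M$. It has two lower indices and one upper index, so its components in the frame $(V_i)$ are $O(|p|^{-1/2})$. They are bounded and odd, hence zero. The set $\{h\ne0\}$ is dense, so the tensor vanishes identically. By the Maschke--Pick--Berwald theorem \cite{NS}, every indicatrix is an ellipsoid.

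Suppose that $n=2$, and write $V=V_1$, $\Gamma=\Gamma_{11}^1$. Let $s$ be the affine arc length of the indicatrix and $k$ its affine curvature, defined by $f_{sss}=-kf_s$. From (\ref{gauss}) we get $V\log|Vs|=\Gamma/3$, and
\[
J:=k\,(Vs)^2=\nu-\tfrac23V\Gamma-\tfrac29\Gamma^2,\qquad
\frac{dk}{ds}(Vs)^3=VJ-\tfrac23\Gamma J .
\]
The last function is odd. It is also bounded, because $dk\,ds^2$ is a smooth cubic differential on the fibres of $S^*M$. So $k$ is constant on each indicatrix, which is therefore an ellipse.

In all dimensions the system is thus a Zermelo problem $f=W+u$, with $|u|_G=1$. From now on norms refer to $G$. Put $J=1/|p|$. On the level, $\langle f,u\rangle=\nu J$ and $\langle V_iu,V_ju\rangle=J\delta_{ij}$. It follows that $\langle f,V_iu\rangle=\nu V_iJ$ and $|f|^2=J^2+J^{-1}\sum_i(V_iJ)^2$. Put $\tau_i=V_i\log J$. Differentiating $|V_iu|^2$ along $V_i$, and $\langle f,V_1u\rangle$ along $V_1$, we obtain from (\ref{gauss})
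\[
\tau_i=\tfrac23\Gamma_{ii}^i,\qquad
J=\nu-V_1\tau_1-\tau_1^2+\sum_k\Gamma_{11}^k\tau_k-\sum_k\tau_k^2 .
\]
So $J$ is even. It is bounded, hence constant along extremals. This means that $\langle p,W\rangle$ and $|p|$ Poisson-commute, that is, $W$ is a Killing field.

Extremals and their Jacobi fields are then the images, by the isometries $\phi_t$, of geodesics and of Riemannian Jacobi fields. So $\kappa$ is the Riemannian Jacobi operator, and $G$ has curvature $-1$. By Bochner's theorem, a closed hyperbolic manifold has no nonzero Killing field, so $W=0$. After a rescaling of time, this gives the last result.

\begin{theorem}\label{rigid}
Let (\ref{syst}) be a strongly convex control system on a closed manifold of dimension $n\ge2$, with $\kappa=-c\,\mathrm{Id}$ for a constant $c>0$. Then its indicatrices are the unit spheres of a Riemannian metric of sectional curvature $-c$. In particular, it has no abnormal extremal.
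\end{theorem}

\begin{remark}{\rm
We do not know whether negative curvature exists on $S^n$ for $n\ge4$, or on any closed simply connected manifold of even dimension at least four. Nor do we know whether sufficiently pinched negative curvature excludes abnormal extremals.
}\end{remark}

\end{document}
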